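# KOLMOGOROV EQUATIONS IN HIERARCHICAL TENSOR FORMATS — SOLUTIONS INHERIT THE SINGULAR VALUE DECAY OF THE INTERACTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The low-rank approximability of the backward Kolmogorov equation of a Langevin dynamics in $\mathbb R^d$ is examined. The equilibrium density $\rho$ is assumed to satisfy a logarithmic Sobolev inequality, and the interaction between two groups of variables to have singular values of order $k^{-\alpha}$ with $\alpha>1/2$. It is shown that on bounded time intervals the singular values of the solution, weighted by $\sqrt\rho$, decay at every rate below $\alpha$, with constants independent of $d$. A smaller algebraic rate holds uniformly in time. The interaction need not be local, bounded or weak. The rate $\alpha$ and the threshold $1/2$ are optimal. It follows that mean-field systems, chains with summable power-law couplings and three-dimensional lattices with normalized Coulomb couplings can be represented by hierarchical tensors, and learned by the Variational Monte Carlo method, without the curse of dimensionality.

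## 1. Introduction

The *Variational Monte Carlo* method of Eigel, Schneider, Trunschke and Wolf [1] solves a high-dimensional PDE by minimizing an empirical cost over a class of hierarchical tensors. Its error has a statistical part, which is analysed in [1], and a best approximation part, which is left to approximation theory. Section 5.2 of that work proposes the method for the backward Kolmogorov and Fokker–Planck equations of a Langevin dynamics with a general confining potential. This can only succeed if the solution has moderate ranks. In this article we give a condition on the potential under which it does, and we determine the resulting rate.

Convergence results for tensor solvers usually take low-rank approximability as a hypothesis, see e.g. [2]. It has been proved under restrictive structural conditions. Dahmen, DeVore, Grasedyck and Süli [3] treat operators without interaction. Kressner and Uschmajew [4] obtain dimension-independent algebraic rates for bounded, well-conditioned operators of finite tensor rank, with an exponent that deteriorates with the condition number and the rank. Gelß, Matera, Schneider and Uschmajew [5] study finite-dimensional nearest neighbour systems. Area laws for quantum spin chains [6] have been extended to long-range couplings [7, 8], provided that the norms of the interaction terms across a cut have a bounded sum. For generic power-law couplings this means decay faster than $|i-j|^{-2}$.

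For *Gaussian* densities, Rohrbach, Dolgov, Grasedyck and Scheichl [9] identified a finer quantity: the ranks are controlled by the singular values of the off-diagonal blocks of the precision matrix. See [10] for related formulas along an Ornstein–Uhlenbeck flow. These arguments rely on the explicit Gaussian form.

We show that this principle holds far beyond the Gaussian case, and for the whole evolution. If the interaction across a cut has singular values $O(k^{-\alpha})$, the weighted solution has singular values $O(k^{-\beta})$ for every $\beta<\alpha$. Apart from a logarithmic Sobolev inequality, nothing is assumed about the interactions on either side of the cut. The sum of the couplings across the cut may be of order $d$.

The proof freezes finitely many leading collective variables and treats the others as a perturbation. Cohen and DeVore [11] use a splitting of this kind for Kolmogorov widths. Ranks are measured by Schatten norms, as in [12]. The other borrowed tools are Macaev's theorem on triangular truncation [13], the weighted energy method of Gaffney and Davies [14], and standard consequences of the logarithmic Sobolev inequality.

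Section 2 introduces the equation, and Section 3 the norms and model classes. The main theorem is stated and proved in Section 4. Section 5 derives bounds for ranks and sample sizes, verifies the assumptions for particle systems and proves optimality. Section 6 discusses what remains open.

## 2. Variational Setting

Let $V:\mathbb R^d\to\mathbb R$ be locally Lipschitz and let $\rho=e^{-V}$ be a probability density. We consider
$$\partial_tu=\Delta u-\nabla V\cdot\nabla u,\qquad u(0)=u_0,$$
understood as the gradient flow of $\frac12\int|\nabla u|^2\,\mathrm d\rho$ in $L^2(\rho)$. This is the equation of [1, Section 5.2] with $\sigma^2=2$. The function $\rho u$ solves the Fokker–Planck equation, and $|u_0|\le1$ implies $|u(t)|\le 1$.

Since $\rho$ is not a product measure, we move the weight into the unknown. For a locally Lipschitz function $U$ define
$$D_U\varphi:=\nabla\varphi+\tfrac12\varphi\nabla U,\qquad H_U:=D_U^*D_U .$$
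The domain of $D_U$ consists of all $\varphi\in L^2(\mathbb R^d)\cap H^1_{\rm loc}$ with $D_U\varphi\in L^2$. This operator is closed, and cutting off and mollifying shows that $C_c^\infty$ is a core. Hence $H_U$ is self-adjoint and non-negative.

Write $H=H_V$. From $D_V(\sqrt\rho\,v)=\sqrt\rho\,\nabla v$ we obtain
$$\psi(t):=\sqrt\rho\,u(t)=e^{-tH}\psi(0),\qquad \|u(t)-\Phi/\sqrt\rho\|_{L^2(\rho)}=\|\psi(t)-\Phi\|_{L^2}.$$
Our task is therefore to approximate $\psi(t)$ by tensors $\Phi$ in the unweighted space $L^2(\mathbb R^d)$.

## 3. Schatten Norms and Model Classes

3.1. **Schatten norms.** A *cut* is a set $I\subset\{1,\dots,d\}$, with complement $J$. A function $\varphi\in L^2(\mathbb R^I)\otimes L^2(\mathbb R^J)$ has singular values $\sigma_1\ge\sigma_2\ge\dots$, and for $0<p\le2$ we set
$$\|\varphi\|_p:=\Big(\sum_k\sigma_k^p\Big)^{1/p}.$$
Thus $\|\cdot\|_2$ is the $L^2$ norm, and $\sigma_k\le\|\varphi\|_pk^{-1/p}$. Scalars are complex. For a vector field $F=(F_I,F_J)$ we attach the component index of $F_I$ to the first tensor factor and that of $F_J$ to the second, and put $\|F\|_p^p=\|F_I\|_p^p+\|F_J\|_p^p$. The induced operator quasi-norm is $\|\cdot\|_{p\to p}$. We use the following facts, see [13, 15].

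**(S1)** The functional $\|\cdot\|_p^{\min(p,1)}$ is subadditive and lower semicontinuous on $L^2$. Product operators satisfy $\|X\otimes Y\|_{p\to p}\le\|X\|\|Y\|$.

**(S2)** Let $1/q=(1-\theta)/p+\theta/2$ with $0<\theta<1$. Then $\|\varphi\|_q\le\|\varphi\|_p^{1-\theta}\|\varphi\|_2^\theta$. If $p\ge1$ or $q\le1$, then also
$$\|T\|_{q\to q}\le\|T\|_{p\to p}^{1-\theta}\|T\|_{2\to2}^{\theta}.$$
For $p\ge1$ this holds because the Schatten classes form a complex interpolation scale. For $q\le1$, apply the first inequality to the image of each term of a singular value decomposition and use (S1).

**(S3)** (Macaev) Let $1<p\le2$, and let $X$ and $Y$ be self-adjoint. The joint spectral projection of $(X\otimes1,1\otimes Y)$ onto $\{(a,b):a>b\}$ satisfies $\|\cdot\|_{p\to p}\le c_p$, where $c_p$ depends only on $p$.

**(S4)** Let $p\le1$ and $f=\sum_kf_k(x_I)g_k(x_J)$, and put $M=\|(\|f_k\|_\infty\|g_k\|_\infty)_k\|_{\ell^p}$. Then $|f|\le M$, and multiplication by $e^{f/2}$ satisfies $\|\cdot\|_{p\to p}\le C_pe^M$. Indeed, by (S1) the $p$-th power of this norm is at most $\sum_n(2^{-n}M^n/n!)^p$.

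3.2. **Model classes.** A tensor format is given by a family $\mathcal T$ of at most $2d$ cuts. It consists of the nodes of a binary dimension tree or, for tensor trains, of the sets $\{1,\dots,n\}$ with $n<d$. Let $\mathcal T_r$ denote the functions of rank at most $r$ across every cut in $\mathcal T$.

For each $\varphi$, the hierarchical singular value decomposition [16] yields $\Phi\in\mathcal T_r$ with $\|\Phi\|_2\le\|\varphi\|_2$ and
$$\|\varphi-\Phi\|_2^2\le\sum_{I\in\mathcal T}\sum_{k>r}\sigma_{k,I}^2\le 2d\,r^{1-2/p}\max_{I\in\mathcal T}\|\varphi\|_{p,I}^2. \tag{1}$$
Our model classes for $u(t)$ are $\mathcal T_r/\sqrt\rho$ and its discretizations.

## 4. Convergence Analysis

Fix a cut $I$. We require two assumptions.

- **Logarithmic Sobolev inequality**: There is $\gamma>0$ such that all locally Lipschitz $f$ with $\int f^2\,\mathrm d\rho=1$ satisfy
$$\int f^2\log f^2\,\mathrm d\rho\le2\gamma\int|\nabla f|^2\,\mathrm d\rho. \tag{A1}$$

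- **Decay of the interaction**: There are locally Lipschitz functions $V_I,V_J$, $1$-Lipschitz maps $\xi:\mathbb R^I\to\ell^2$ and $\eta:\mathbb R^J\to\ell^2$, and an operator $K$ on $\ell^2$ such that
$$V(x)=V_I(x_I)+V_J(x_J)+\langle\xi(x_I),K\eta(x_J)\rangle, \tag{A2}$$
and the singular values of $K$ satisfy $\lambda_k\le\Lambda k^{-\alpha}$.

For a Gaussian density, $\xi$ and $\eta$ are identities and $K$ is a block of the precision matrix. Further examples are given in Section 5.2.

**Theorem 4.1.** *Let* (A1) *and* (A2) *hold with $\alpha>1/2$, and let $1/\alpha<p<2$ and $t_0>0$. There are constants $C,\omega>0$, depending only on $\alpha,\Lambda,\gamma,p,t_0$, with the following properties.*

(i) $\|\sqrt\rho\|_p\le C$.

(ii) $\|e^{-tH}\|_{p\to p}\le Ce^{\omega t}$ *for all $t\ge t_0$.*

(iii) *If $u_0=g_I(x_I)g_J(x_J)$ with $|g_I|,|g_J|\le1$, then $\|\psi(t)\|_p\le Ce^{\omega t}$ for all $t\ge0$. In particular,*
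$$\sigma_k(\psi(t))\le Ce^{\omega t}k^{-1/p}.$$

(iv) *For the same data, $\sup_{t\ge0}\|\psi(t)\|_{p_*}\le C_*$, where $p_*\in(1,2)$ and $C_*$ depend only on $\alpha,\Lambda,\gamma$.*

**Remark 4.2.** The implicit Euler iterates of [1] correspond to $(1+hH)^{-n}\psi(0)$. These are averages of $\psi(t)$ over Gamma distributions. Since $\|\cdot\|_{p_*}$ is a norm, (iv) holds for them too, uniformly in $h$ and $n$.

We first normalize the problem. Rescaling $x$ and $t$ leaves the singular values of $\psi$ unchanged and allows us to take $\gamma=1$. We express $\xi$ and $\eta$ in the singular vectors of $K$ and subtract their $\rho$-means, absorbing the resulting terms into $V_I$ and $V_J$. Then
$$V=V_I+V_J+\sum_k\lambda_k\xi_k\eta_k,\qquad\mathbb E_\rho\xi_k=\mathbb E_\rho\eta_k=0 .$$
We call the $\xi_k,\eta_k$ *collective variables*. The Lipschitz condition implies that, almost everywhere and for all $c\in\ell^2$,
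$$\Big|\sum_kc_k\nabla\xi_k\Big|\le\|c\|_{\ell^2},\qquad\Big|\sum_kc_k\nabla\eta_k\Big|\le\|c\|_{\ell^2}. \tag{2}$$
No constant below depends on $d$, $V_I$ or $V_J$.

4.1. **Bounded interactions.** The first lemma treats bounded collective variables. It is essential that its exponent is only quadratic in their bounds.

**Lemma 4.3.** *Let $0<p<2$, $p\ne1$, and $\lambda\in\ell^p$. Let $U=U_I(x_I)+U_J(x_J)+W$ with $U_I,U_J$ locally Lipschitz and $W=\sum_k\lambda_k\xi_k\eta_k$. Here $\xi,\eta$ are any $1$-Lipschitz maps into $\ell^2$ with $|\xi_k|,|\eta_k|\le b_k$, where $b_k>0$ and $M:=\|(\lambda_kb_k^2)\|_{\ell^p}<\infty$. Then*
$$\|e^{-\tau H_U}\|_{p\to p}\le Ce^{CM}\qquad\text{for }0<\tau\le1,$$
*where $C$ depends only on $p$ and a bound for $\|\lambda\|_{\ell^p}$.*

*Proof.* Put $D_0=D_{U_I+U_J}$ and $H_0=D_0^*D_0$. Products of test functions span a core, so
$$H_0=A_I\otimes1+1\otimes A_J,\qquad A_I=H_{U_I},\quad A_J=H_{U_J}.$$
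By polar decomposition, the two parts of $D_0$ equal $A_I^{1/2}\otimes1$ and $1\otimes A_J^{1/2}$, up to partial isometries acting on one factor. Moreover $D_U=D_0+Z$, where $Z$ is multiplication by $\frac12\nabla W$. Set $\kappa=\|(\lambda_kb_k)\|_{\ell^p}$. By the Cauchy–Schwarz inequality, $\kappa^2\le\|\lambda\|_{\ell^p}M$.

*Step 1: The perturbation.* We claim that
$$\|Z\|_{p\to p}+\|Z^*\|_{p\to p}\le C\kappa. \tag{3}$$
Consider the bilinear map $(c,\varphi)\mapsto\sum_kc_k(\eta_k/b_k)\,\varphi\,\nabla\xi_k$. Its value has Schatten norm at most $\|c\|_{\ell^p}\|\varphi\|_p$. This follows from (S1) for $p\le1$, from (2) for $p=2$, and from bilinear complex interpolation in between. Taking $c_k=\lambda_kb_k$ bounds the $I$-part of $Z$. The $J$-part and the adjoints are treated in the same way.

*Step 2: The uncoupled resolvent.* Let $z\neq0$ and $|\arg z|\le2\pi/3$. We claim that
$$\|(z+H_0)^{-1}\|_{p\to p}\le C|z|^{-1},\qquad\|D_0(z+H_0)^{-1}\|_{p\to p}\le C|z|^{-1/2}. \tag{4}$$
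Partition $[0,\infty)^2$ into $[0,|z|)^2$, of level $n=0$, and the shells $[0,2^n|z|)^2\setminus[0,2^{n-1}|z|)^2$, of level $n\ge1$. Tile level $n$ by at most $c^{-2}$ squares of side $c2^n|z|$, where $c$ is a small negative power of two.

Consider such a square, with lower corner $(a,b)$, and let $E$ be the corresponding joint spectral projection of $A_I$ and $A_J$. Then
$$|z+a+b|\ge\tfrac12(|z|+a+b)\ge2^{n-2}|z|.$$
The operator $(H_0-a-b)E$ is a sum of two product operators of norm at most $c2^n|z|$. For $c=c(p)$ small, a Neumann series therefore gives $\|(z+H_0)^{-1}E\|_{p\to p}\le C(2^n|z|)^{-1}$. Also $\|D_0E\|_{p\to p}\le C(2^n|z|)^{1/2}$. Summing over the squares with (S1) proves (4).

*Step 3: The coupled resolvent.* Define $H'=H_U$ if $p>1$, and $H'=e^{W/2}H_Ue^{-W/2}$ if $p<1$. We claim that for a sufficiently large $C_1$,
$$\|(z+H')^{-1}\|_{p\to p}\le C|z|^{-1}\qquad\text{if }|\arg z|\le2\pi/3,\ |z|>C_1\kappa^2. \tag{5}$$

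Let $p<1$. Then $W$ is bounded and Lipschitz, and
$$D_Ue^{-W/2}=e^{-W/2}D_0,\qquad D_Ue^{W/2}=e^{W/2}(D_0+2Z).$$
Hence $H'=H_0+2Z^*D_0$, so that
$$(z+H')^{-1}=(z+H_0)^{-1}\big(1+2Z^*D_0(z+H_0)^{-1}\big)^{-1}.$$
Now (3), (4) and a Neumann series yield (5).

Let $p>1$, and put $T=(|z|+H_0)^{-1/2}$. The formula
$$T=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t|z|}\,e^{-tA_I}\otimes e^{-tA_J}\,\mathrm dt$$
gives $\|T\|_{p\to p}\le|z|^{-1/2}$. Furthermore,
$$\Big(\frac a{|z|+a+b}\Big)^{1/2}=\int_0^1\mathbf 1\big[(s^{-2}-1)a>|z|+b\big]\,\mathrm ds .$$
By (S3), and by symmetry in $a$ and $b$, the operator $D_0T$ and its adjoint satisfy $\|\cdot\|_{p\to p}\le C$. Expanding the form of $H_U$ shows that $(z+H_U)^{-1}=TS^{-1}T$ with
$$S=(z+H_0)T^2+(D_0T)^*ZT+TZ^*D_0T+TZ^*ZT .$$
The first term has the inverse $1+(|z|-z)(z+H_0)^{-1}$, which is bounded by (4). The other terms have norm at most $C(\kappa|z|^{-1/2}+\kappa^2|z|^{-1})$. A Neumann series again yields (5).

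*Step 4: The semigroup.* Put $\omega_0=C_1\kappa^2+1/\tau$, and let $\mathcal C$ be the boundary of $\{|z|\ge\omega_0,\ |\arg z|\le2\pi/3\}$. On $L^2$,
$$e^{-\tau H'}=\frac1{2\pi i}\int_{\mathcal C}e^{\tau z}(z+H')^{-1}\,\mathrm dz .$$
The triangle inequality for integrals is not available for $p<1$, so we reduce the integral to a series. Divide $\mathcal C$ into arcs, each containing a point $z_0$ and having length at most $c|z_0|$, with boundedly many arcs in each dyadic range of $|z|$. For small $c$, (5) and the resolvent identity show that
$$(z+H')^{-1}=\sum_{n\ge0}(z_0-z)^n(z_0+H')^{-n-1}$$
converges geometrically in $\|\cdot\|_{p\to p}$ on the arc. Integrating the scalar coefficients shows that the arc contributes an operator of norm at most $C\max|e^{\tau z}|$. On the rays we have $|e^{\tau z}|=e^{-\tau|z|/2}$ and $\tau|z|\ge1$. Summation gives
$$\|e^{-\tau H'}\|_{p\to p}\le Ce^{\tau\omega_0}\le Ce^{CM}.$$
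For $p<1$ we finally undo the conjugation with (S4). □

4.2. **Locality and concentration.** The next lemma allows us to change the potential far from the support of the data.

**Lemma 4.4.** *Let $B\subset\mathbb R^d$ be measurable, and let the locally Lipschitz potentials $U,U'$ agree where $\operatorname{dist}(\cdot,B)<\ell$. Then for $0<\tau\le\ell^2$,*
$$\|(e^{-\tau H_U}-e^{-\tau H_{U'}})\mathbf 1_B\|_{2\to2}\le8e^{-\ell^2/(16\tau)}.$$

*Proof.* Let $f$ be real, supported in $B$ and of norm one. Put $v=e^{-tH_U}f$ and $v'=e^{-tH_{U'}}f$. For bounded Lipschitz $\chi$,
$$\langle D_Uv,D_U(\chi^2v)\rangle=\|D_U(\chi v)\|_2^2-\|v\nabla\chi\|_2^2\ge-\|v\nabla\chi\|_2^2. \tag{6}$$
Take $\chi=\exp(\mu\min\{\operatorname{dist}(\cdot,B),\ell\})$ with $\mu=\ell/(4\tau)$. Gronwall's lemma gives $\|\chi v(t)\|_2\le e^{\mu^2t}$. For $t\le\tau$, the norm of $v(t)$ on $\{\operatorname{dist}(\cdot,B)\ge\ell/2\}$ is therefore at most $\vartheta:=e^{-\ell^2/(16\tau)}$. The same holds for $v'$.

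Now let $0\le\chi\le 1$ equal one up to distance $\ell/2$ from $B$ and vanish from distance $\ell$ on, with $|\nabla\chi|\le2/\ell$. The operators $D_U$ and $D_{U'}$ agree where $\chi\ne0$, so the computation (6) applies to $w=v-v'$. It gives
$$\tfrac{\mathrm d}{\mathrm dt}\|\chi w\|_2^2\le2\|w\nabla\chi\|_2^2\le32\vartheta^2/\ell^2.$$
Thus $\|\chi w(\tau)\|_2\le6\vartheta$, while $\|(1-\chi)w(\tau)\|_2\le2\vartheta$. □

We recall four consequences of (A1) with $\gamma=1$.

**(L1)** A centred $1$-Lipschitz function $f$ satisfies $\mathbb E_\rho f^2\le1$, $\mathbb E_\rho e^{f^2/4}\le\sqrt2$ and $\rho(|f|>s)\le2e^{-s^2/2}$ [17, Chapter 5].

**(L2)** The map $u_0\mapsto u(t)$ is a contraction from $L^2(\rho)$ to $L^{1+e^{2t}}(\rho)$. On centred functions its $L^2(\rho)$ norm is at most $e^{-t}$ [17, Chapter 5].

**(L3)** Integrable, locally Lipschitz functions $F$ satisfy $\mathbb E_\rho e^{F-\mathbb E_\rho F}\le\mathbb E_\rho e^{|\nabla F|^2}$ [18].

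**(L4)** For a positive, locally Lipschitz probability density $\pi$, the quadratic Wasserstein distance satisfies $\mathcal W_2(\pi,\rho)^2\le\int|\nabla\log(\pi/\rho)|^2\,\mathrm d\pi$ [19].

**Lemma 4.5.** *For real $c$ with $\|c\|_{\ell^2}\le1/3$,*
$$\mathbb E_\rho\exp\Big(\sum_kc_k\xi_k\eta_k\Big)\le\sqrt2\,e^{\|\lambda\|_{\ell^2}}.$$

*Proof.* Let $F=\sum_kc_k\xi_k\eta_k$. By (2), $|\nabla F|^2\le\sum_kc_k^2(\xi_k^2+\eta_k^2)$. Since $2\|c\|_{\ell^2}^2<1/4$, Jensen's inequality and (L1) give $\mathbb E_\rho e^{|\nabla F|^2}\le\sqrt2$. By (L3) it remains to show that $\mathbb E_\rho F\le\|\lambda\|_{\ell^2}$.

Let $\pi$ be the product of the $I$- and $J$-marginals of $\rho$. By (L1), $|\xi|$ and $|\eta|$ have exponential moments of all orders, so the marginals can be differentiated under the integral. With $m_k=\mathbb E_\rho[\eta_k\mid x_I]$ we obtain
$$\nabla_I\log(\pi/\rho)=\sum_k\lambda_k(\eta_k-m_k)\nabla\xi_k .$$
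Under $\pi$, the variables $\eta_k$ and $m_k$ are independent and centred, with variances at most one. Using (2), the analogous formula for $\nabla_J$, and (L4), we get $\mathcal W_2(\pi,\rho)\le2\|\lambda\|_{\ell^2}$.

Couple $X\sim\rho$ and $X'\sim\pi$ optimally, and mark evaluation at $X'$ by a prime. Since $\mathbb E\,\xi_k'\eta_k'=0$,
$$|\mathbb E\,\xi_k\eta_k|\le(\mathbb E|\xi_k-\xi_k'|^2)^{1/2}+(\mathbb E|\eta_k-\eta_k'|^2)^{1/2}.$$
The maps $\xi,\eta$ are $1$-Lipschitz, so this sequence has $\ell^2$ norm at most $\sqrt2\,\mathcal W_2(\pi,\rho)\le3\|\lambda\|_{\ell^2}$. The Cauchy–Schwarz inequality completes the proof. □

4.3. **Unbounded interactions.** Let $p$ be as in Theorem 4.1. Fix $1/\alpha<p_0<p_1<p$, with $p_0>1$ if $p>1$. Choose $\nu>0$ such that $(k^{2\nu-\alpha})_k\in\ell^{p_0}$. For $R\ge1$ define the product set
$$G_R=\{x:\ |\xi_k|,|\eta_k|\le Rk^\nu\text{ for all }k\}.$$
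By (L1) and a union bound,
$$\rho(\mathbb R^d\setminus G_R)\le Ce^{-R^2/2}. \tag{7}$$
The following lemma shows that the Schatten norms on $G_R$ grow more slowly than any power of the reciprocal of this bound. This is why no part of the rate $\alpha$ is lost.

**Lemma 4.6.** *There is $\tau_0\in(0,1]$ such that for every $\delta>0$ there is $C_\delta$ with*
$$\|\mathbf 1_{G_R}\sqrt\rho\|_{p_1}+\|e^{-\tau H}\mathbf 1_{G_R}\|_{p_1\to p_1}\le C_\delta e^{\delta R^2}\qquad\text{for }R\ge1,\ 0<\tau\le\tau_0 .$$

*Proof.* It suffices to prove the bound $C_\delta e^{C\delta R^2}$ for $\delta\le1/6$, with $C$ independent of $\delta$.

*Step 1: Freezing the leading variables.* Choose $m=m(\delta)$ with $\|(\Lambda k^{2\nu-\alpha})_{k>m}\|_{\ell^{p_0}}\le\delta$. Partition $G_R$ into cells by fixing the integers $a_k=\lfloor\xi_k\rfloor$ and $a_k'=\lfloor\eta_k\rfloor$ for $k\le m$. Each cell is a product set. There are at most $(2Rm^\nu+2)^{2m}\le C_\delta e^{\delta R^2}$ cells, so by (S1) it suffices to treat a single cell $B$.

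Put $\xi_k^B=\xi_k-a_k$ and $\eta_k^B=\eta_k-a_k'$ for $k\le m$, and leave the other variables unchanged. Absorbing the one-sided terms gives
$$V=V_I^B+V_J^B+\sum_k\lambda_k\xi_k^B\eta_k^B .$$
On $B$ we have $|\xi_k^B|,|\eta_k^B|\le\beta_k$, where $\beta_k=1$ for $k\le m$ and $\beta_k=Rk^\nu$ for $k>m$. For $\ell\ge1$,
$$\big\|\big(\lambda_k(\beta_k+\ell)^2\big)_k\big\|_{\ell^{p_0}}\le C(\ell^2+\delta R^2), \tag{8}$$
where $C$ does not depend on $m$ or $\delta$.

*Step 2: The semigroup.* For $\ell=1,2,\dots$ define $U_\ell$ from the last representation of $V$ by clipping $\xi_k^B$ and $\eta_k^B$ to $[-\beta_k-\ell,\beta_k+\ell]$ in the interaction sum. Clipping preserves the Lipschitz bounds, and $U_\ell=V$ within distance $\ell$ of $B$.

Put $T_\ell=e^{-\tau H_{U_\ell}}\mathbf 1_B$. Lemma 4.3, (8) and Lemma 4.4 give
$$\|T_\ell\|_{p_0\to p_0}\le Ce^{C(\ell^2+\delta R^2)},\qquad\|T_{\ell+1}-T_\ell\|_{2\to2}\le8e^{-\ell^2/(16\tau)} .$$
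Lemma 4.4 also shows that $T_\ell\to e^{-\tau H}\mathbf 1_B$ on $L^2$. By (S2), with $\theta$ determined by $p_0$ and $p_1$,
$$\|T_{\ell+1}-T_\ell\|_{p_1\to p_1}\le Ce^{C\delta R^2}\exp\Big(C_2\ell^2-\frac{\theta\ell^2}{16\tau}\Big).$$
Choose $\tau_0\le1$ with $\theta/(16\tau_0)\ge C_2+1$. This choice is independent of $\delta$. Since also $\|T_1\|_{p_1\to p_1}\le Ce^{C\delta R^2}$, the telescoping series proves the bound for $e^{-\tau H}\mathbf 1_B$.

*Step 3: The equilibrium.* We bound the larger quantity $\|\mathbf 1_B\sqrt\rho\|_{p_0}$. Write
$$\mathbf 1_B\sqrt\rho=\varphi\,e^{-W_1/2}e^{-W_2/2},\qquad\varphi=\mathbf 1_Be^{-(V_I^B+V_J^B)/2},$$
where $W_1$ and $W_2$ are the parts $k\le m$ and $k>m$ of $\mathbf 1_B\sum_k\lambda_k\xi_k^B\eta_k^B$. The function $\varphi$ has rank one.

If $p_0<1$, then (S4) applies to $\pm(W_1+W_2)$ with $M\le C(1+\delta R^2)$. Hence $\|\varphi\|_{p_0}=\|\varphi\|_2\le e^{M/2}$ and $\|\mathbf 1_B\sqrt\rho\|_{p_0}\le Ce^{3M/2}$, as required.

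Let $p_0>1$. Then $|W_1|\le m\Lambda$, and multiplication by $e^{-W_1/2}$ has norm at most $e^{m\Lambda}$. It remains to bound $\varphi e^{-W_2/2}$. For $k>m$ and $0\le\operatorname{Re}z\le1$ set
$$w_k=\frac{\lambda_kk^{2\nu}}\delta,\qquad c_k(z)=\delta k^{-2\nu}w_k^{\,p_0(1-z/2)},\qquad\Psi(z)=\varphi\exp\Big(-\frac12\sum_{k>m}c_k(z)\xi_k\eta_k\Big).$$
Since $\sum_kw_k^{p_0}\le1$, we have $\|c(z)\|_{\ell^2}\le\delta$ on the whole strip. Moreover,
$$|\Psi(z)|^2\le e^{m\Lambda}\rho\,\exp\Big(\sum_{k>m}(\lambda_k-\operatorname{Re}c_k(z))\xi_k\eta_k\Big).$$
The coefficients in this exponent have $\ell^2$ norm at most $2\delta\le1/3$. Lemma 4.5 thus gives $\|\Psi(z)\|_2\le C_\delta$, and in the same way $\|\varphi\|_2\le C_\delta$.

On the line $\operatorname{Re}z=0$ we have $\sum_{k>m}|c_k(z)|\beta_k^2\le\delta R^2$, so (S4) gives $\|\Psi(z)\|_1\le C_\delta e^{\delta R^2}$. The family $\Psi$ is pointwise continuous on the strip and holomorphic inside it. Being bounded in $L^2$, it has both properties weakly in $L^2$. We apply the three lines theorem for Schatten norms at $z=2-2/p_0$, where $c_k(z)=\lambda_k$. It yields $\|\varphi e^{-W_2/2}\|_{p_0}\le C_\delta e^{\delta R^2}$. □

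*Proof of Theorem 4.1.* Let $\chi_1=\mathbf 1_{G_1}$ and $\chi_R=\mathbf 1_{G_R}-\mathbf 1_{G_{R-1}}$ for $R=2,3,\dots$. By (7), $\sum_R\chi_R=1$ almost everywhere and
$$\|\chi_R\sqrt\rho\|_2\le Ce^{-R^2/8}. \tag{9}$$
By (S1), the bounds of Lemma 4.6 also hold with $\chi_R$ in place of $\mathbf 1_{G_R}$. Define $\theta$ by $1/p=(1-\theta)/p_1+\theta/2$.

(i) By (S2), $\|\chi_R\sqrt\rho\|_p\le C_\delta e^{(\delta-\theta/8)R^2}$. Take $\delta<\theta/8$ and sum with (S1).

(ii) Hölder's inequality and (L2) give
$$\|\chi_Re^{-\tau H}\|_{2\to2}\le\Big(\int\chi_R\,\mathrm d\rho\Big)^{(\tanh\tau)/2}\le Ce^{-R^2(\tanh\tau)/8}.$$
The adjoint $e^{-\tau H}\chi_R$ obeys the same bound. Put $\tau_1=\frac12\min(\tau_0,t_0)$ and take $\delta<\theta(\tanh\tau_1)/8$. Interpolating with Lemma 4.6 and summing over $R$, we find $\|e^{-\tau H}\|_{p\to p}\le C$ for $\tau_1\le\tau\le2\tau_1$. Every $t\ge\tau_1$ is a sum of at most $t/\tau_1$ such times, which proves (ii).

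(iii) By (S1) and (i), applied with both $p$ and $p_1$, we have $\|\psi(0)\|_p+\|\psi(0)\|_{p_1}\le C$. For $t\ge\tau_0$ use (ii). For $0<t\le\tau_0$ write $\psi(t)=\sum_Re^{-tH}\chi_R\psi(0)$. By (9) and Lemma 4.6, the $R$-th term has $\|\cdot\|_2\le Ce^{-R^2/8}$ and $\|\cdot\|_{p_1}\le C_\delta e^{\delta R^2}$. Conclude as in (i).

(iv) Fix an admissible $p>1$. The function $\psi(t)-\langle\psi(0),\sqrt\rho\rangle\sqrt\rho$ has $\|\cdot\|_2\le e^{-t}$ by (L2), and $\|\cdot\|_p\le Ce^{\omega t}$ by (i) and (iii). Apply (S2) with $\theta=\omega/(1+\omega)$, and use (i) for the stationary part. □

## 5. Problems in Langevin Dynamics

5.1. **Ranks and sample sizes.** In this subsection, (A1) holds, and (A2) holds with the same $\alpha>1/2$ and $\Lambda$ for every cut of a format $\mathcal T$. The initial value is $u_0=\prod_jg_j(x_j)$ with $|g_j|\le1$. This includes the probability of finding the system in any given box. Combining (1) with Theorem 4.1 bounds the best approximation error.

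**Corollary 5.1.** *For every $0<s<\alpha-1/2$ there are $C$ and $\omega$, independent of $d$, such that*
$$\inf_{\Phi\in\mathcal T_r}\|u(t)-\Phi/\sqrt\rho\|_{L^2(\rho)}\le Ce^{\omega t}\sqrt d\;r^{-s}.$$
*For some $s_*>0$ independent of $d$, the estimate holds with $s=s_*$ and $\omega=0$.*

On a bounded time interval, ranks of order $(d/\varepsilon^2)^{1/(2s)}$ therefore suffice for accuracy $\varepsilon$. The product of the approximants of $\psi(t)$ and $\sqrt\rho$ lies in $\mathcal T_{r^2}$. It approximates the Fokker–Planck solution $\rho u(t)$ in $L^1$ up to $2\varepsilon$.

We turn to the Variational Monte Carlo method with the least squares loss. Let $\mathcal M$ consist of the functions $\Phi/\sqrt\rho$, where $\Phi$ is a tensor train of rank at most $r$ in the first $q$ Hermite functions of each variable and $\|\Phi\|_2\le1$. Let $(X^i,Y^i)_{i\le N}$ be i.i.d. with
$$X^i\sim\rho,\qquad|Y^i|\le1,\qquad\mathbb E[Y^i\mid X^i]=u(t,X^i).$$
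The $Y^i$ may be exact values of the solution, or values of $u_0$ at the end of a Langevin trajectory started at $X^i$. Let $u_N$ be a minimizer of $\sum_i|v(X^i)-Y^i|^2$ over $v\in\mathcal M$, clipped afterwards to $[-1,1]$.

**Corollary 5.2.** *Let $\mathcal T$ be the tensor train format, let $t>0$, and put $\Theta=t^{-1}+\mathbb E_\rho(|x|^2+|\nabla V|^2)$. With $s$ and $\omega$ as in Corollary 5.1,*
$$\mathbb E\|u(t)-u_N\|_{L^2(\rho)}^2\le C\Big(e^{2\omega t}d\,r^{-2s}+\frac\Theta q+\frac{dqr^2\log(d+1)\log(N+1)}N\Big).$$
*In particular, a number of samples polynomial in $d$, $\Theta$ and $1/\varepsilon$ gives accuracy $\varepsilon$.*

*Proof.* By [20, Theorem 11.5], the left side is at most
$$2\inf_{v\in\mathcal M}\|u(t)-v\|_{L^2(\rho)}^2+C(1+n_{\rm VC})\frac{\log(N+1)}N,$$
where $C$ is absolute and $n_{\rm VC}$ is the VC dimension of the subgraphs of $\mathcal M$. Membership of a given point in a subgraph is a polynomial inequality of degree $d$ in at most $dqr^2$ core entries. Hence $n_{\rm VC}\le Cdqr^2\log(d+1)$ by [21].

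Let $P$ be the orthogonal projection onto the tensor product Hermite space. It does not increase ranks. The Hermite functions are eigenfunctions of $-\partial_x^2+x^2$ with eigenvalues $1,3,5,\dots$, so
$$\|\psi(t)-P\psi(t)\|_2^2\le q^{-1}\big(\|\nabla\psi(t)\|_2^2+\||x|\psi(t)\|_2^2\big)\le\Theta/q .$$
Here we used $|\psi(t)|\le\sqrt\rho$ and the spectral bound $\|D_V\psi(t)\|_2^2\le1/(2et)$. Applying $P$ to the approximant from (1) completes the proof. □

5.2. **Long-range particle systems.** Consider
$$V(x)=\sum_jV_j(x_j)+\sum_{i<j}Q_{ij}\,w(x_i,x_j)$$
with a symmetric matrix $Q$. Let either $w(a,b)=ab$, or let $w$ be symmetric, smooth and periodic in both arguments. In both cases $w(a,b)=\langle\phi(a),K_w\phi(b)\rangle$, where $\phi:\mathbb R\to\ell^2$ is $1$-Lipschitz and $K_w$ belongs to every Schatten class. In the periodic case, take for $\phi_k$ the $k$-th trigonometric basis function multiplied by $ck^{-2}$.

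Then (A2) holds with
$$\xi=(\phi(x_i))_{i\in I},\qquad\eta=(\phi(x_j))_{j\in J},\qquad K=Q_{IJ}\otimes K_w.$$
Schatten norms multiply under tensor products. It therefore suffices to bound the Schatten norm of exponent $1/\alpha$ of the block $Q_{IJ}$.

Assumption (A1) holds uniformly in $d$ whenever $V$ is uniformly convex, however strong the coupling [17]. It also holds when the $V_j$ are uniformly bounded perturbations of uniformly convex functions, such as double wells, and $\max_i\sum_j|Q_{ij}|$ is below a dimension-independent constant [22]. The following matrices have bounded row sums and may be multiplied by any constant.

**Example 5.3** (mean field). For $Q_{ij}=1/d$, every block $Q_{IJ}$ has rank one and norm at most $1/2$. Every $\alpha$ is admissible. On bounded time intervals the ranks are $O((d/\varepsilon)^\delta)$ for every $\delta>0$, in every dimension tree.

**Example 5.4** (power-law chains). Let $Q_{ij}=|i-j|^{-a}$ with $a>1$, and use the tensor train format. Each $Q_{IJ}$ is a submatrix of the Hankel matrix $((i+j-1)^{-a})_{i,j\ge1}$. Tile the index set dyadically as in Step 2 of Lemma 4.3, and expand in a Taylor series on each square. Level $n$ then has Schatten norm $O(2^{n(1-a)})$ for each fixed exponent. So every $\alpha$ is admissible, and the ranks are again $O((d/\varepsilon)^\delta)$. This covers all summable power laws, including $1<a\le2$, where the sum of the couplings across a cut diverges with $d$.

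**Example 5.5** (Coulomb couplings in three dimensions). Index the $d=n^3$ variables by $i\in\{1,\dots,n\}^3$, and let $Q_{ij}=n^{-2}|i-j|^{-1}$ for $i\ne j$. This is a submatrix of a convolution on $(\mathbb Z/8n\mathbb Z)^3$ with the same kernel, smoothly cut off at scale $n$. By summation by parts, the part of the kernel at scale $2^l$ contributes $O(n^{-2}4^l(1+2^l|\zeta|/n)^{-3})$ to the eigenvalue at frequency $\zeta$. The eigenvalues are thus $O((1+|\zeta|)^{-2})$, and all blocks $Q_{IJ}$ have singular values $O(k^{-2/3})$. Every $\alpha<2/3$ is admissible. On bounded time intervals, ranks $O((d/\varepsilon^2)^{3+\delta})$ suffice in every dimension tree.

5.3. **Optimality.** Neither the rate nor the threshold in Theorem 4.1 can be improved, even for stationary solutions and with a free choice of the tree.

**Proposition 5.6.** *Let $\alpha>0$ and let $d\ge2$ be a power of two. There is a Gaussian density $\rho$ that satisfies* (A1) *with $\gamma=2$ and* (A2) *for all cuts with $\Lambda=1/2$, such that every binary dimension tree contains a cut with the following properties.*

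(i) *If $\alpha>1/2$ and $d$ is large, then $\sigma_k(\sqrt\rho)\ge d^{-\alpha}/26$ for $k\le d/324$.*

(ii) *If $\alpha<1/2$, then every $\Phi$ with $\|\sqrt\rho-\Phi\|_2\le1/2$ has rank at least $\frac34\exp(d^{1-2\alpha}/162)$.*

*Proof.* Let $\mathsf H$ be a symmetric Hadamard matrix of order $d$, and take the precision matrix $Q=1+\frac12d^{-\alpha-1/2}\mathsf H$. Its spectrum lies in $[\frac12,\frac32]$, which gives (A1). Every block $Q_{IJ}$ has norm at most $d^{-\alpha}/2$ and rank at most $d$, which gives (A2).

Every tree has a node with $d/3\le|I|\le2d/3$. For this cut,
$$\sum_k\lambda_k^2=\tfrac14|I||J|d^{-2\alpha-1}\ge d^{1-2\alpha}/18 .$$
Let $\mu_k\in[\frac23\lambda_k,2\lambda_k]$ be the singular values of $Q_{II}^{-1/2}Q_{IJ}Q_{JJ}^{-1/2}$. Linear changes of variables on each side turn $\sqrt\rho$ into a product of one-sided factors and the kernels $\exp(-(a^2+b^2)/4-\mu_kab/2)$. By Mehler's formula, its singular values are the numbers
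$$\prod_k(1-s_k^2)^{1/2}s_k^{n_k},\qquad n_k\in\mathbb N_0,\qquad s_k=\frac{\mu_k}{1+\sqrt{1-\mu_k^2}} .$$
Here $\lambda_k/3\le s_k\le d^{-\alpha}$, so $d^{1-2\alpha}/162\le\sum_ks_k^2\le d^{1-2\alpha}$.

It follows that $\sigma_1^2\le\exp(-d^{1-2\alpha}/162)$. An approximation as in (ii) requires $r\sigma_1^2\ge3/4$, which proves (ii). If $\alpha>1/2$ and $d$ is large, then $\sigma_1^2\ge1/2$. At least $d/324$ of the $s_k$ are no smaller than $d^{-\alpha}/18$, and each $\sigma_1s_k$ is a singular value. This proves (i). □

## 6. Assessment and Outlook

Under a logarithmic Sobolev inequality, the singular values of the interaction control the tensor ranks of the weighted Kolmogorov equation. Decay of order $k^{-\alpha}$ with $\alpha>1/2$ gives ranks polynomial in $d$ and $1/\varepsilon$ for all times. For $\alpha<1/2$, superpolynomial ranks may be needed in every tree. In the first regime, this supplies the approximation theory for the application proposed in [1].

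The results have several limitations. The borderline $\alpha=1/2$ is not treated, and short-range lattices in two or more dimensions do not satisfy (A2) uniformly in $d$. We obtain the optimal rate on bounded time intervals and at equilibrium, but do not know whether it holds uniformly in between. The constants may grow rapidly with $\gamma\Lambda$. Both the upper and the lower bounds concern $\sqrt\rho\,u$, and the ranks of $u$ itself may behave differently. For the Fokker–Planck equation, the estimates are useful only if the initial density is comparable to equilibrium, in the sense that $\|\psi(0)\|_p$ is moderate.

Corollary 5.2 concerns the least squares loss. A corresponding bound for the empirical Dirichlet energy would require control of the gradients of tensor trains between the sample points. As in [1], the cost of finding the empirical minimizer is not addressed.
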